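# How Wide Must a Shared Encoder Be? A Cube-Root Law for Two-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency bounds for two-stage multi-task Learning-to-Defer (L2D) contain a minimizability gap, which vanishes when the rejector scores every agent freely. We ask what any convex surrogate can guarantee when $N$ agents and $T$ objectives instead share an encoder of width $k$. Width $T$ suffices to represent the Bayes rejector. Nevertheless, we construct a single distribution on which every convex surrogate that is additive over the agents' costs can leave excess deferral risk $1-\widetilde O(\rho^{1/3})$, where $\rho=(k+T)/(TN)$ and the largest possible value is $1$. This holds even if the heads, the surrogate and the decision rule are chosen with full knowledge of the distribution. A matching construction shows that the exponent $1/3$ is optimal. The proof rests on a new information inequality for minimizers of convex programs. For surrogates fixed before the distribution, we prove the sharp lower bound $1-\rho$ without assuming additivity.

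## 1. Introduction

Two-stage L2D trains a rejector to allocate each query to a frozen model or to one of $J$ experts. Montreuil et al. (2025) develop this framework for tasks that combine classification and regression. They prove consistency bounds for a cost-weighted cross-entropy family, including an encoder-aware bound that isolates the error of the predictor's shared representation.

The rejector has a representation too, and its effect on their bound is contained in the surrogate minimizability gap. When the pool of experts is large, it is natural to compute all scores from a narrow encoder. No deferral rule is lost by doing so, since one real feature and affine heads can express any allocation. One might therefore hope that a sharper analysis, or a better convex surrogate, would give useful guarantees at small width.

Existing dimension bounds do not decide this question, for two reasons. They exclude exact consistency, which leaves room for a small excess risk. They also choose the hard distribution after the surrogate, whereas trained heads make the loss seen by the encoder depend on the distribution. We address both points. With $N=J+1$ and $\rho$ as above, our results are the following.

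(i) **One hard distribution**: On a single distribution, all additive convex surrogates with all decision rules can leave excess risk $1-\widetilde O(\rho^{1/3})$. Any fixed guarantee below the trivial value $1$ thus requires $k+T=\Omega(TN)$.

(ii) **Optimal exponent**: Once the width per objective exceeds a constant times $\log^2N$, every distribution admits a least-squares surrogate with excess risk at most $1-\widetilde\Omega(\rho^{1/3})$.

(iii) **Role of each assumption**: If the surrogate cannot adapt to the distribution, the sharp bound is $1-\rho$. If it can adapt, dropping either convexity or additivity makes a narrow encoder sufficient.

## 2. Related Work

Our question connects the consistency theory of deferral with the dimension of convex surrogates.

**Two-stage Learning-to-Defer.** The setting is due to Narasimhan et al. (2022) and Mao et al. (2023). The surrogate of Montreuil et al. (2025) extends that of Mao et al. (2024). Later work treats realizable consistency (Mao et al., 2025), underfitting with many experts (Liu et al., 2026), and per-expert binary losses (Montreuil et al., 2026).

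**Dimension of convex surrogates.** The bound of Ramaswamy and Agarwal (2016) for multiclass classification implies that exact consistency needs $k\ge J$ when $T=1$. Their argument, generalized by Finocchiaro et al. (2021), finds an affine set of distributions with a common surrogate minimizer. We start from the same observation. Nueve et al. (2024) study the failures of low-dimensional square-loss embeddings and suggest a cost-sensitive extension. Zhang (2026) shows, for the Jaccard loss, that tolerating a constant excess risk can reduce the dimension exponentially, so exact bounds do not imply approximate ones. The softmax bottleneck (Yang et al., 2018) restricts the probabilities that a narrow head can express, but not its top prediction (Godey and Artzi, 2026).

**Sensing and sketching.** Our Bernoulli prior and our sum over coordinates follow the adaptive sensing bound of Arias-Castro et al. (2013). They apply the chain rule to successive linear measurements. The minimizer of a convex program has no such sequential structure, so we use a change of variables instead. Our upper bound uses precision sampling (Andoni et al., 2011) with exponential scaling (Andoni, 2017).

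To our knowledge, no earlier lower bound covers convex surrogates and decision rules that are both adapted to the distribution.

## 3. Preliminaries

**Multi-task deferral.** There are $N=J+1\ge2$ agents and $T$ objectives. A distribution $\mathcal D$ generates an input $x$ and costs $c_{t,j}\in[0,1]$. We put $n=TN$ and also index the pairs $(t,j)$ by $i\in[n]$. The *accuracy vector* is $v(x)=\mathbf 1-\mathbb E[c\mid x]\in[0,1]^n$.

Montreuil et al. (2025) use one objective, with cost $\lambda^{\rm cla}c^{\rm cla}+\lambda^{\rm reg}c^{\rm reg}$. Taking $T=2$ lets one encoder serve both ends of this trade-off.

Our lower bounds use binary costs, which arise in their setting as follows. The model predicts $0$, and the target of task $t$ is $c_{t,0}$. Expert $j$ reports the target if $c_{t,j}=0$ and its complement otherwise. Experts are thus random given the input and target, as in their Section 4.4, and there are no query fees. On $\{0,1\}$, the zero-one, absolute and squared losses agree. For $T=1$, we use the same target for both components and weights that sum to one.

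**Encoders and links.** An encoder is any measurable $w:\mathcal X\to\mathbb R^k$. A *link* $\psi$ measurably maps each $u\in\mathbb R^k$ to $T$ distributions $\psi_t(u)$ over the agents. The excess deferral risk is
$$\Delta\mathcal E(\psi,w)=\frac1T\sum_{t=1}^T\mathbb E_x\Big[\|v_t(x)\|_\infty-\langle\psi_t(w(x)),v_t(x)\rangle\Big]\in[0,1].$$
Throughout, $1\le k\le TJ$, logarithms are natural, and
$$\rho=\frac{k+T}{TN},\qquad \epsilon=\big(\rho\log^2(e/\rho)\big)^{1/3}.$$

**Surrogates.** A *convex surrogate* is a loss $\Phi:\mathbb R^k\times[0,1]^n\to\mathbb R_+$ that is convex in its first argument. It is *additive* if
$$\Phi(u,c)=\phi_0(c)+\sum_{i=1}^n\phi_i(u,c_i)$$
for some real-valued functions $\phi_i$. We assume no smoothness and no bound on numerical precision.

A sequence of encoders is *minimizing* if $\mathbb E\,\Phi(w(x),c)$ tends to its infimum along it. The *floor* $\mathrm{fl}_{\mathcal D}(\Phi,\psi)$ is the supremum of $\limsup\Delta\mathcal E(\psi,w)$ over minimizing sequences. Consistency means that the floor is zero.

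With affine heads $r_t=U_tu+b_t$, the surrogate of Montreuil et al. (2025), summed over objectives, is
$$\Phi^\nu_{\rm def}(u,c)=\sum_{t,j}\tau_{t,j}\,\Phi^\nu_{01}(r_t,j),\qquad \tau_{t,j}=\sum_{j'\ne j}c_{t,j'}.$$
Here $\Phi_{01}^\nu(r,j)=(s_j^{\nu-1}-1)/(1-\nu)$ with $s=\mathrm{softmax}(r)$, and $\Phi^1_{01}(r,j)=-\log s_j$. This surrogate is additive, and it is convex for $\nu\in[0,1]$. Per-agent logistic losses and least-squares regression of the costs are also additive and convex.

## 4. Deferral Through a Shared Encoder: Theoretical Analysis

### 4.1 One Distribution for All Additive Convex Surrogates

**Theorem 4.1 (Lower bound).** *For all $T,N,k$ there is a distribution $\mathcal D^\star$ such that every additive convex surrogate $\Phi$ and every link $\psi$ satisfy*
$$\mathrm{fl}_{\mathcal D^\star}(\Phi,\psi)\ge1-70\,\epsilon .$$
*If the conditional surrogate risk has a unique minimizer $w^*(x)$ for almost every $x$, then also $\Delta\mathcal E(\psi,w^*)\ge1-70\,\epsilon$.*

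Appendix B gives the proof. Under $\mathcal D^\star$, a typical input has a few *strong* agents, of accuracy $1-O(\delta)$. The others have independent accuracies of order $\delta$. The main step is to show that these small fluctuations hide the strong agents from the minimizer.

Call $C(u,v)=f_0(u)+\sum_iv_if_i(u)$ *regular* if:

- the $f_i$ are $C^\infty$;
- $\nabla_u^2C\succeq\eta I$ on $\mathbb R^k\times[0,1]^n$ for some $\eta>0$;
- $G(u)=[\nabla f_1(u),\dots,\nabla f_n(u)]$ has rank $k$ for every $u$.

Fix an integer $\alpha\ge2$ and $\delta\in(0,1/4)$. Let $\xi$ have density $\mu(\xi)\propto\prod_i(1-\xi_i^2)^\alpha$ on $(-1,1)^n$, and let $\Theta=[2\delta,1-2\delta]^n$.

**Lemma 4.2 (Information in a convex minimizer).** *Let $C$ be regular, let $w(v)=\arg\min_uC(u,v)$, and let $\mathbb P_\theta$ be the law of $w(\theta+\delta\xi)$. For every $\theta\in\Theta$ there are numbers $\gamma_i(\theta)\ge0$ with*
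$$\sum_{i=1}^n\gamma_i(\theta)\le\frac{600\,\alpha}{\delta^2}\max\{k,\,3^{-\alpha}n\}$$
*such that, for all $\theta'=\theta+ae_i\in\Theta$ and all measurable $\varphi:\mathbb R^k\to[0,1]$,*
$$\mathbb E_{\theta'}\varphi\le\tfrac32\,\mathbb E_\theta\varphi+\gamma_i(\theta).$$

We prove the lemma in Appendix A. With $\alpha\approx\log(n/k)$, the total is $k/\delta^2$ up to a logarithm, as it would be for $k$ linear measurements. A strong agent is then found with probability $\widetilde O(\rho/\delta^2)$, while any other agent has accuracy $O(\delta)$. Balancing the two gives the cube root.

### 4.2 Consequences for Encoder-Aware Bounds

Let $\mathcal R_k$ consist of the rejectors with scores $U_tw(x)+b_t$, where the encoder and the heads are both trained. They select the largest score, breaking ties by index.

**Corollary 4.3 (Cross-entropy with trained heads).** *Let $k\ge T$.*

1. *For every distribution, $\mathcal R_k$ contains a Bayes rejector.*
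2. *For $\nu\in[0,1]$, on $\mathcal D^\star$, some sequence minimizing the $\Phi^\nu_{\rm def}$-risk over $\mathcal R_k$ has limiting excess deferral risk at least $1-70\epsilon$. Every exact minimizer has at least this excess risk.*
3. *For the non-convex member $\nu=2$ and every distribution, every minimizing sequence in $\mathcal R_k$ has vanishing excess deferral risk.*

The proof is in Appendix C. Take $T=1$ and let the predictor class contain only the frozen model. The head gap, the representation gap and the minimizability gaps of the true losses in the encoder-aware bound of Montreuil et al. (2025) are then zero. Along the sequence in part 2, the surrogate excess risk vanishes too. The term containing the surrogate minimizability gap must therefore be at least $1-70\epsilon$, however the bound is sharpened.

### 4.3 Optimality of the Exponent

**Theorem 4.4 (Upper bound).** *Suppose $\lfloor k/T\rfloor\ge4096\log^2(10N)$. For every distribution $\mathcal D$ there are an additive least-squares surrogate $\Phi$ and a deterministic link $\psi$ with*
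$$\mathrm{fl}_{\mathcal D}(\Phi,\psi)\le1-\frac1{700}\left(\frac{\rho}{\log^2(10N)}\right)^{1/3}.$$

Appendix D gives the construction. In this range of widths, Theorems 4.1 and 4.4 yield
$$\sup_{\mathcal D}\ \inf_{\Phi\text{ additive convex},\ \psi}\ \mathrm{fl}_{\mathcal D}(\Phi,\psi)=1-\widetilde\Theta(\rho^{1/3}),$$
where $\widetilde\Theta$ hides powers of $\log N$. The construction gives each objective its own block of coordinates. Hence, in the worst case, sharing the encoder saves at most polylogarithmic factors of width.

### 4.4 Fixed and Non-Additive Surrogates

If the surrogate and the link are chosen before the distribution, the dependence on $\rho$ becomes linear and additivity plays no role.

**Theorem 4.5 (Fixed surrogates).** *For every convex surrogate $\Phi$ and link $\psi$, there is a distribution with a single input, on which each objective has an agent of zero cost, such that $\mathrm{fl}_{\mathcal D}(\Phi,\psi)\ge1-\rho$. If $k/T$ and $1/\rho$ are integers, one additive convex surrogate and one link have floor at most $1-\rho$ on all distributions.*

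See Appendix E for the proof. For $T=1$, this is a sharp quantitative form of the requirement $k\ge J$. In Theorem 4.1, by contrast, additivity cannot be removed.

**Proposition 4.6 (Additivity is needed).** *For every $\mathcal D$ there are a convex surrogate and a link with floor at most $\sqrt{\log N/(2k)}$.*

The construction, in Appendix F, stores a whole cost array in each coordinate. It marks the limit of Theorem 4.1 and is not meant for practical use.

## 5. Conclusion

A narrow encoder can represent optimal deferral, but training it with an additive convex surrogate gives a constant worst-case guarantee only at width of order $TN$. The optimal floor follows a cube-root law when the surrogate adapts to the distribution, and a linear law when it does not.

We have not optimized constants, so Theorem 4.1 is informative only for very small $\rho$. The logarithmic factors between Theorems 4.1 and 4.4 remain open, as does the behavior of the non-convex losses with $1<\nu<2$.

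## A. Proof of Lemma 4.2

We move $\theta$ to $\theta'$ and adjust the noise so that the minimizer stays fixed. Convexity on the whole cube controls the Jacobian of this adjustment. Steps 3 and 4 are finite-dimensional, non-Gaussian versions of the Skorokhod isometry (Nualart, 2006) and the formula of Ramer (1974).

**Notation.** Put $v=\theta+\delta\xi\in[\delta,1-\delta]^n$ and $u=w(v)$. The minimizer is characterized by
$$\nabla f_0(u)+G(u)v=0.\tag{1}$$
Let $A=\nabla_u^2C(u,v)$. By the implicit function theorem, $w$ is smooth on $(0,1)^n$ with $Dw=-A^{-1}G$.

Let $P(u)$ be the orthogonal projection onto the row space of $G(u)$, and let $Q=I-P$. Both are smooth in $u$, and $\operatorname{tr}P=k$. For $h\in\mathbb R^n$, define the symmetric matrices
$$H(h)=\sum_lh_l\nabla^2f_l(u),\qquad M(h)=A^{-1/2}H(h)A^{-1/2}.$$
The function $V=-\log\mu$ has diagonal Hessian, with entries
$$d_l=\frac{\alpha}{(1-\xi_l)^2}+\frac{\alpha}{(1+\xi_l)^2}=\frac{2\alpha(1+\xi_l^2)}{(1-\xi_l^2)^2}.$$
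Set
$$Z_i=\delta^{-2}\sum_ld_lP_{li}^2+\|M(Qe_i)\|_F^2,\qquad\gamma_i(\theta)=\tfrac{15}2\,\mathbb EZ_i.$$

**Step 1: the sum of the $\gamma_i$.** For $\sigma\in\{\pm1\}^n$, both points $v\pm\delta\sigma$ lie in $[0,1]^n$. Hence $A\pm\delta H(\sigma)\succeq0$, so the eigenvalues of $M(\sigma)$ lie in $[-1/\delta,1/\delta]$. Composing a linear map with an orthogonal projection does not increase its Hilbert–Schmidt norm. Averaging over uniform $\sigma$ therefore gives
$$\sum_i\|M(Qe_i)\|_F^2\le\sum_i\|M(e_i)\|_F^2=\mathbb E_\sigma\|M(\sigma)\|_F^2\le k/\delta^2.$$

Next, $\sum_iP_{li}^2=P_{ll}\le1$, and $d_l\le56\alpha$ when $\xi_l^2\le3/4$. Since $\int_{-1}^1(1-s^2)^\alpha ds\ge(3/4)^\alpha$,
$$\mathbb E\big[d_l\,1_{\xi_l^2>3/4}\big]\le\frac{4\alpha\cdot4^{2-\alpha}(2-\sqrt3)}{(3/4)^\alpha}\le18\,\alpha\,3^{-\alpha}.$$
Thus $\sum_i\mathbb EZ_i\le\delta^{-2}(56\alpha k+18\alpha3^{-\alpha}n+k)$, which gives the stated bound on $\sum_i\gamma_i$.

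**Step 2: a move that preserves the minimizer.** Fix $\theta'=\theta+ae_i\in\Theta$, so $|a|\le1$. Define
$$F(\xi)=\frac a\delta P(u)e_i,\qquad\Psi(\xi)=\xi-F(\xi).$$
Then $\theta'+\delta\Psi(\xi)=v+aQ(u)e_i$. Since $GQ=0$, this point satisfies (1) with the same $u$. Consequently,
$$w(\theta'+\delta\Psi(\xi))=w(\theta+\delta\xi)\quad\text{whenever }\Psi(\xi)\in(-1,1)^n.\tag{2}$$
The map $\Psi$ is injective on the set of such $\xi$. Indeed, $\Psi(\xi)$ determines $u$ by (2), hence $F(\xi)$, hence $\xi$.

Let $q(u)=Q(u)e_i$. Differentiating $G(u)q(u)=0$ gives $G\,Dq=-H(q)$, and the chain rule gives $DF=a\,Dq\,A^{-1}G$. The nonzero eigenvalues of $DF$, with multiplicity, are therefore those of $aA^{-1}G\,Dq=-aA^{-1}H(q)$. This matrix is similar to $-S$, where $S=aM(q)$. Hence
$$\operatorname{div}F=-\operatorname{tr}S,\qquad\operatorname{tr}\big((DF)^2\big)=\|S\|_F^2,\qquad\det D\Psi=\det(I+S).\tag{3}$$

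**Step 3: two moments.** Define
$$Y=\langle\nabla V,F\rangle-\operatorname{div}F,\qquad Z=\sum_ld_lF_l^2+\|S\|_F^2=a^2Z_i.$$
The field $F$ is smooth near $[-1,1]^n$. As $\alpha\ge2$, both $\mu$ and $\mu Y=-\operatorname{div}(\mu F)$ vanish on the boundary. Integration by parts gives $\mathbb EY=0$ and
$$\mathbb EY^2=\mathbb E\langle F,\nabla Y\rangle=\mathbb E\Big[\sum_ld_lF_l^2+\langle\nabla V,(DF)F\rangle-\langle F,\nabla\operatorname{div}F\rangle\Big].$$
Integrating the middle term by parts gives
$$\mathbb E\langle\nabla V,(DF)F\rangle=\mathbb E\operatorname{div}\big((DF)F\big)=\mathbb E\big[\langle F,\nabla\operatorname{div}F\rangle+\operatorname{tr}((DF)^2)\big].$$
By (3), it follows that $\mathbb EY^2=\mathbb EZ$.

**Step 4: change of variables.** Suppose $Z(\xi)\le1/4$. All the numbers $F_l/(1\pm\xi_l)$ and all eigenvalues of $S$ then have absolute value at most $1/2$. In particular, $\Psi(\xi)\in(-1,1)^n$. The ratio $R=\mu(\Psi)\det(D\Psi)/\mu$ is positive, and
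$$\log R=\alpha\sum_l\Big[\log\Big(1+\frac{F_l}{1-\xi_l}\Big)+\log\Big(1-\frac{F_l}{1+\xi_l}\Big)\Big]+\log\det(I+S).$$
The inequality $\log(1+s)\ge s-s^2$, valid for $|s|\le1/2$, gives $\log R\ge Y-Z$. Hence $R\ge1+Y-Z$.

For a Borel set $W\subseteq\mathbb R^k$, let $\Omega=\{\xi:Z\le1/4,\ w(\theta+\delta\xi)\notin W\}$. By (2) and injectivity,
$$1-\mathbb P_{\theta'}(W)\ge\int_{\Psi(\Omega)}\mu=\mathbb E[R1_\Omega]\ge\Pr(\Omega)+\mathbb E[Y1_\Omega]-\mathbb EZ.$$
By Step 3,
$$\mathbb E[Y1_\Omega]=-\mathbb E[Y1_{\Omega^c}]\ge-\tfrac12\mathbb EZ-\tfrac12\Pr(\Omega^c).$$
By Markov's inequality, $\Pr(\Omega^c)\le\mathbb P_\theta(W)+4\,\mathbb EZ$. Combining these,
$$\mathbb P_{\theta'}(W)\le\tfrac32\Pr(\Omega^c)+\tfrac32\mathbb EZ\le\tfrac32\mathbb P_\theta(W)+\gamma_i(\theta).$$
Take $W=\{\varphi>s\}$ and integrate over $s\in[0,1]$. ∎

## B. Proof of Theorem 4.1

We may assume $\epsilon<1/70$. Put
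$$\alpha=\lfloor\log(e/\rho)\rfloor,\qquad p=\alpha/N,\qquad\delta=8\epsilon.$$
Then $\alpha\ge2$, $e^{-\alpha}\le\rho$, $\alpha^2\rho\le\epsilon^3$ and $n\ge2k$. Since $1/N\le\rho$, we also have $p\le\epsilon^3\le1/2$.

**The distribution.** Declare each $i\in[n]$ strong independently with probability $p$. Put $\theta_i=1-2\delta$ if $i$ is strong, and $\theta_i=2\delta$ otherwise. The input is $x=\theta+\delta\xi$. Given $x$, the costs are independent Bernoulli variables with means $1-x_i$, so $v(x)=x$.

**Step 1: regular programs.** Let $w$ be the minimizer of a regular $C$, and let $\psi$ be any link. Apply Lemma 4.2 to the change of coordinate $i$ from weak to strong. This gives
$$\mathbb E\big[1_{i\text{ strong}}\,\psi_i(w(x))\big]\le\frac p{1-p}\,\mathbb E\Big[1_{i\text{ weak}}\Big(\tfrac32\psi_i(w(x))+\gamma_i(\theta)\Big)\Big].$$
Drop the indicator on the right, sum over $i$, and divide by $T$. We have $\sum_i\psi_i=T$ and $\max\{k,3^{-\alpha}n\}\le\rho n$. The probability of selecting a strong agent, averaged over objectives, is therefore at most
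$$2p\Big(\frac32+\frac{600\,\alpha\rho N}{\delta^2}\Big)\le3\epsilon^3+\frac{1200\,\epsilon^3}{64\,\epsilon^2}\le19\epsilon.$$

Weak agents have accuracy at most $3\delta$, and strong agents at least $1-3\delta$. Each objective has a strong agent with probability at least $1-e^{-\alpha}\ge1-\rho$. Hence
$$\Delta\mathcal E(\psi,w)\ge(1-\rho-3\delta)-(3\delta+19\epsilon)\ge1-70\epsilon.\tag{4}$$

**Step 2: general surrogates.** Up to a term independent of $u$, the conditional risk of an additive surrogate is
$$C(u,v)=\sum_i\big[v_i\phi_i(u,0)+(1-v_i)\phi_i(u,1)\big].$$
This is affine in $v$. For each $v\in[0,1]^n$, it is a mixture of the functions $\Phi(\cdot,c)-\phi_0(c)$ with $c\in\{0,1\}^n$. It is therefore convex in $u$, jointly continuous, and uniformly bounded below.

Fix $\eta>0$. For a smooth probability density $\chi$ supported near $0$ and a small matrix $B\in\mathbb R^{k\times n}$, put
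$$C_\eta(u,v)=(C(\cdot,v)*\chi)(u)+\eta\|u\|^2+\langle u,Bv\rangle.$$
This is regular for almost every $B$. Only the rank condition needs checking. Let $G_\chi$ be the matrix $G$ of the convolved term. The condition fails only if $B=B'-G_\chi(u)$ for some $u$ and some $B'$ in which one row is a combination of the others. Such $B$ form finitely many smooth images of a space of dimension $k+(k-1)(n+1)<kn$, and so form a null set.

For $\|B\|\le1$ and $\chi$ supported in the unit ball, the minimizers of $C_\eta(\cdot,v)$ and of $C(\cdot,v)+\eta\|\cdot\|^2$ lie in a ball that does not depend on $v$, $\chi$ or $B$. On that ball, the difference of the two functions tends to zero uniformly as $B$ and the support of $\chi$ shrink. We can thus choose a regular $C_\eta$ whose minimizer satisfies
$$C(w_\eta(v),v)\le\inf_u\{C(u,v)+\eta\|u\|^2\}+\eta\quad\text{for all }v.$$
As $\eta\to0$, the right side tends boundedly to $\inf_uC(u,v)$. The encoders $w_\eta$ therefore form a minimizing sequence, and each satisfies (4).

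**Step 3: unique minimizers.** If a finite convex function on $\mathbb R^k$ has a unique minimizer, all its minimizing sequences converge to that point. So $w_\eta\to w^*$ almost surely, and (4) passes to $w^*$ for continuous links. Continuous links are dense among all links in $L^1$ of the law of $w^*(x)$. Hence (4) holds for $w^*$ and every link. ∎

## C. Proof of Corollary 4.3

**Part 1.** Let $w_t(x)$ be the index of a best agent for objective $t$. The affine scores $2jw_t(x)-j^2$ are uniquely maximized at $j=w_t(x)$.

**Part 2.** Choose heads whose optimal surrogate risks tend to the infimum over $\mathcal R_k$. For each choice, Theorem 4.1 supplies encoders that are arbitrarily close to optimal and have the stated excess risk in the limit. A diagonal sequence proves the first claim.

Now let $(U,b,w)$ be an exact minimizer. Let $\Pi$ project onto the subspace of those $u$ for which every $U_tu$ is a constant vector. The loss and the decision are invariant along this subspace. All expected weights $\tau_{t,j}$ are positive under $\mathcal D^\star$, so the conditional risk is strictly convex and coercive on its orthogonal complement. Thus $(I-\Pi)w(x)$ is almost surely the unique conditional minimizer of the additive surrogate $\Phi^\nu_{\rm def}+\|\Pi u\|^2$. The second part of Theorem 4.1 applies.

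**Part 3.** We use the scaling argument familiar from realizable consistency (Mao et al., 2025). For $\nu=2$, the conditional risk of objective $t$ is a constant plus
$$\sum_js_j\big(\|v_t\|_\infty-v_{t,j}\big).$$
Scaling the scores of part 1 sends the expectation of this sum to zero, so it tends to zero along every minimizing sequence. The selected agent has $s_j\ge1/N$, so the conditional excess deferral risk is at most $N$ times the sum. ∎

## D. Proof of Theorem 4.4

Put $m=\lfloor k/T\rfloor$, $\ell=\log(10N)$, $\beta^2=8\ell/m$ and $K=m/(4096\ell^2)$. Then $1\le K\le N$ and $\beta^2\le1/128$. We first treat one objective with $m$ coordinates.

Draw independent standard exponentials $E_j$, and independently an $m\times N$ matrix $\Gamma$ of independent $\mathcal N(0,1/m)$ entries. Use the additive surrogate
$$\Phi(u,c)=\big\|u-\Gamma\operatorname{diag}(E_j^{-1/2})(\mathbf 1-c)\big\|^2,$$
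and select an agent that maximizes
$$r_j(u)=\sqrt{E_j}\,\big(\langle\Gamma e_j,u\rangle-2\beta\|u\|\big).$$
Fix an accuracy vector $v\ne0$. The conditional minimizer is $u=\Gamma z$, where $z_j=v_j/\sqrt{E_j}$. Call $j$ *heavy* if $z_j\ge8\beta\|z\|$.

**Step 1: decoding.** For fixed $y$, the chi-square tail bound (Wainwright, 2019, Example 2.11) states that
$$\Pr\big(\big|\|\Gamma y\|^2-\|y\|^2\big|>\beta\|y\|^2\big)\le2e^{-m\beta^2/8}=\frac1{5N}.$$
Given the $E_j$, apply it to the $2N+1$ vectors $z$ and $z/\|z\|\pm e_j$. By polarization, with probability at least $1/2$,
$$|\langle\Gamma e_j,u\rangle-z_j|\le\beta\|z\|\ \text{ for all }j,\qquad\tfrac12\|z\|\le\|u\|\le\tfrac32\|z\|.$$
On this event, $z_j-4\beta\|z\|\le r_j(u)/\sqrt{E_j}\le z_j$. So $r_j(u)\le v_j$ for all $j$, and $r_j(u)\ge v_j/2$ for heavy $j$. Every maximizer of the scores thus has at least half the accuracy of every heavy agent.

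**Step 2: finding a heavy agent.** With probability at least $3/4$, all $E_j\ge1/(4N)$. Also,
$$\mathbb E\big[E_j^{-1}1_{E_j\ge1/(4N)}\big]\le\log(4N)+1/e\le\ell.$$
By Markov's inequality, $\|z\|^2\le4\ell\|v\|^2$ with probability at least $1/2$.

Let $B$ be a nonempty set of agents of positive accuracy, and let $\zeta=\max_{j\in B}z_j^2$. Then $1/\zeta$ is exponential with rate $\|v_B\|^2$, so
$$\Pr\big(\zeta\ge\|v\|^2/K\big)\ge\tfrac12\min\{1,K\|v_B\|^2/\|v\|^2\}.$$
Condition on $\zeta$ and the index attaining it. The other $E_j$ remain independent and can only become stochastically larger. Hence $\|z\|^2\le\zeta+4\ell\|v\|^2$ with conditional probability at least $1/2$. When both events hold,
$$64\beta^2\|z\|^2\le\zeta/2+\|v\|^2/(2K)\le\zeta,$$
so $B$ contains a heavy agent.

**Step 3: two choices of $B$.** Let $g(v)$ be the least accuracy among the maximizers of the scores. Steps 1 and 2 give
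$$\mathbb Eg(v)\ge\tfrac1{16}\min\{1,K\|v_B\|^2/\|v\|^2\}\,\min_{j\in B}v_j.$$
Put $s=\|v\|^2/\|v\|_\infty^2$.

- If $s\le K^{2/3}N^{1/3}$, let $B$ consist of one best agent. Then $\mathbb Eg(v)\ge\frac1{16}(K/N)^{1/3}\|v\|_\infty$.
- Otherwise, let $B=\{j:v_j^2\ge\|v\|^2/(4N)\}$, so that $\|v_B\|^2\ge\frac34\|v\|^2$. Then $\mathbb Eg(v)\ge\frac3{128}\sqrt{s/N}\,\|v\|_\infty\ge\frac3{128}(K/N)^{1/3}\|v\|_\infty$.

Since $\rho\le(m+2)/N$ and $m\ge4096$, both cases give $\mathbb Eg(v)\ge\kappa\|v\|_\infty$ with $\kappa=\frac1{700}(\rho/\ell^2)^{1/3}$. This also holds for $v=0$.

**Step 4: fixing the randomness.** Use the construction on $T$ disjoint blocks of coordinates. By Fubini's theorem, some realization of $(\Gamma,E)$ satisfies
$$\frac1T\sum_t\mathbb E_x\big[\|v_t(x)\|_\infty-g(v_t(x))\big]\le1-\kappa.$$
On these blocks, every minimizing sequence converges in $L^2$ to the conditional minimizer. The scores are continuous, so near that minimizer the link selects one of the maximizers counted in $g$. The floor is therefore at most $1-\kappa$. ∎

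## E. Proof of Theorem 4.5

**Lower bound.** Let $p_v$ be the law of independent Bernoulli costs with means $\mathbf 1-v$, and let $C(u,v)=\mathbb E_{p_v}\Phi(u,c)$. For $\eta>0$, the minimizer $w_\eta(v)$ of $C(u,v)+\eta\|u\|^2$ is continuous on $[0,1]^n$. Choose a radius such that moving any $w_\eta(v)$ by at most this radius changes each $\Phi(\cdot,c)$, $c\in\{0,1\}^n$, by at most $\eta$. Let $\pi$ be the convolution of $\psi$ with a smooth probability density supported within that radius.

For $b\in[0,\eta]^n$, let $S_t(u)=\arg\min_j\{\pi_{t,j}(u)+b_{t,j}\}$. For almost every $b$,
$$\sum_t|S_t(u)|\le k+T\quad\text{for all }u.\tag{5}$$
Indeed, a violation puts $\pi(u)+b$ in one of finitely many subspaces $L$ of codimension at least $k+1$. Each set $L-\pi(\mathbb R^k)$ is null because $\pi$ is smooth. Fix $b$ satisfying (5).

For a tuple $y=(y_1,\dots,y_T)$ of distributions over agents, put $v(y)_t=y_t/\|y_t\|_\infty$. Map $y$ to the set of tuples whose $t$-th member is supported on $S_t(w_\eta(v(y)))$ for every $t$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

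Let $v^\eta$ be the accuracy vector at this fixed point, and let $u=w_\eta(v^\eta)$. Each $v_t^\eta$ has maximum $1$ and is supported on $S_t(u)$. Every $j\in S_t(u)$ has $\pi_{t,j}(u)\le1/N+\eta$. By (5),
$$\tfrac1T\langle\pi(u),v^\eta\rangle\le\rho(1+N\eta).$$
Since $\pi(u)$ is an average, some $u^\eta$ within the chosen radius of $u$ satisfies the same inequality with $\psi(u^\eta)$ in place of $\pi(u)$.

Let $\eta\to0$ along a sequence for which $v^\eta\to v^*$. Each $v_t^*$ has maximum $1$, and $\limsup\frac1T\langle\psi(u^\eta),v^*\rangle\le\rho$. There are finitely many binary cost arrays, so $p_{v^*}\le(1+o(1))p_{v^\eta}$. As $\Phi\ge0$, every fixed $u'$ satisfies
$$C(u^\eta,v^*)\le(1+o(1))\big(C(u',v^\eta)+\eta\|u'\|^2+\eta\big)\longrightarrow C(u',v^*).$$
Thus $(u^\eta)$ is a minimizing sequence for $p_{v^*}$, and the floor is at least $1-\rho$.

**Upper bound.** Let $m=k/T$, and divide the agents into $m+1$ groups of size $1/\rho$. For each objective, use least squares to estimate the $m$ differences between a group's mean cost and that of the last group. Select a uniformly random agent from the group with the smallest estimate, counting the last group's estimate as zero. Near the conditional minimizer, this group has the largest mean accuracy, which is at least $\rho\|v_t\|_\infty$. The floor is at most $1-\rho$. ∎

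## F. Proof of Proposition 4.6

Given $c$, let $\tilde c\in\{0,1\}^n$ have independent entries with means $c_i$. Fix a bijection $\iota:\{0,1\}^n\to\{1,\dots,2^n\}$. For $a\in(0,1)^k$, use the quantile loss
$$\Phi_a(u,c)=\mathbb E_{\tilde c}\sum_{l=1}^k\max\big\{a_l(\iota(\tilde c)-u_l),\,(1-a_l)(u_l-\iota(\tilde c))\big\}.$$
The link rounds each $u_l$ to the nearest value of $\iota$ and decodes it as a cost array. It averages the $k$ arrays to obtain $\hat c$, and selects $\hat\jmath\in\arg\min_j\hat c_{t,j}$ for objective $t$.

Draw $a$ uniformly and fix $x$. The conditional minimizer is almost surely unique, and its coordinates are the $a_l$-quantiles of $\iota(\tilde c)$ given $x$. The decoded arrays are thus $k$ independent samples with mean $\bar c=\mathbb E[c\mid x]$. Since $\mathbb E\min_j\hat c_{t,j}\le\min_j\bar c_{t,j}$, Hoeffding's lemma gives
$$\mathbb E\,\bar c_{t,\hat\jmath}-\min_j\bar c_{t,j}\le\mathbb E\max_j(\bar c_{t,j}-\hat c_{t,j})\le\sqrt{\frac{\log N}{2k}}.$$
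By Fubini's theorem, some $a$ satisfies this bound on average over $x$ and $t$, and has unique conditional minimizers for almost every $x$. Every minimizing sequence converges to these minimizers in probability, and the link is constant near each of them. The bound on the floor follows. ∎
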